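# Optimal regularization functions in a weighted anisotropic total variation model: the sharp Sobolev threshold and relaxation at the endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bilevel problem of Hintermüller and Rautenberg for selecting the weight in an $\ell^1$-anisotropic total variation model is studied, with $K^*K$ invertible for the forward operator $K$ and a positive lower bound on the weight. Their existence theorem requires a $W^{1,p}$ penalty with $p>2$, in dimension at most two. For a $W^{s,p}$ penalty with $0<s\le1$ and $1\le p<\infty$, existence is shown in every dimension when $sp>1$. In every dimension at least two the condition is sharp: whenever $sp\le1$, there is a denoising problem with Lipschitz bounds on the weight that has no solution. For $s=p=1$ and Lipschitz bounds, the relaxed problem is determined. Its weights may drop on rectifiable hypersurfaces, at a price of twice the depth. It is solvable, it has the same optimal value, and its solutions are exactly the limits of minimizing sequences.

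**Key words.** Image restoration, weighted total variation, bilevel optimization, Mosco convergence, relaxation, fractional Sobolev spaces.

**AMS subject classifications.** 94A08, 49J45, 49J40, 26B30

## 1. Introduction

In total variation restoration [19], a regularization weight decides how strongly an image is filtered. A weight that varies in space can remove noise in flat regions and spare fine details. Since these regions often meet along sharp edges, it is natural to ask how rough an automatically selected weight may be.

Let $\Omega\subset\mathbb R^\ell$ be the image domain, $f\in L^2(\Omega)$ the data, and $K\in\mathscr L(L^2(\Omega))$ an operator with $B:=K^*K$ invertible. The restoration problem with weight $\omega$ is

$$\text{minimize}\quad \frac12\int_\Omega|Ku-f|^2\,dx+\int_\Omega\omega\,|Du|\quad\text{over }u\in BV(\Omega)\cap L^2(\Omega).\tag{P}$$

As in Hintermüller and Rautenberg [16], the variation is $|Du|=\sum_i|D_iu|$. For a weight $\alpha$ that is continuous and positive on $\overline\Omega$, they identify the Fenchel predual as

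$$\text{minimize}\quad\tfrac12|\operatorname{div}\mathbf p+K^*f|_B^2\quad\text{over }\mathbf p\in\mathbf K(\alpha):=\{\mathbf q\in H_0(\operatorname{div}):|\mathbf q|_\infty\le\alpha\text{ a.e.}\},\tag{D}$$

where $|v|_B^2=(v,B^{-1}v)$. Problem (D) is solvable for every $0\le\alpha\in L^2(\Omega)$, and all its solutions give the same image $u(\alpha):=B^{-1}(\operatorname{div}\mathbf p+K^*f)$. The weight is selected by the bilevel problem

$$\text{minimize}\quad\Phi(u(\alpha))+\frac\lambda p|\alpha|^p_{W^{s,p}(\Omega)}\quad\text{subject to }\underline\alpha\le\alpha\le\overline\alpha,$$

where $\Phi\ge0$ is continuous on $L^2(\Omega)$ and $\underline\alpha$ is bounded away from zero. Theorem 4.3 of [16] gives a solution when $\Phi$ is a variance corridor objective, $\ell\le2$, $s=1$ and $p>2$. In that range the weights are continuous.

We determine the range of exponents for which this theorem holds, and what replaces it at the endpoint.

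(i) If $sp>1$, a solution exists in every dimension, for all square integrable bounds that admit a feasible weight (Theorem 4.2). This includes $W^{1,p}$ for all $p>1$ and $H^s$ for $1/2<s\le1$.

(ii) If $s=p=1$ and the bounds are Lipschitz, we identify the limits of the lower-level problems along all sequences of weights of bounded variation, together with the cost of reaching them. This yields an explicit, solvable relaxation with no gap (Theorem 5.4).

(iii) If $sp\le1$ and $\ell\ge2$, existence fails for a suitable denoising problem with the variance corridor objective and a non-constant Lipschitz lower bound (Theorem 6.2). For $s=p=1$, admitting $BV$ weights does not restore it.

Other existence results for spatially dependent parameters smooth the lower-level problem [8], [16, section 6], impose a common modulus of continuity [18], or use piecewise constant parameters on dyadic partitions [11]. The closest result to (i) comes from grain boundary motion. Moll, Shirakawa and Watanabe [17] prove $\Gamma$-convergence to a weighted total variation for weights converging weakly in $H^1$, which is the essential ingredient for the case $s=1$, $p=2$. Tölle [20] proves Mosco convergence under a one-sided uniform condition on the weights and shows by example that thin dips can change the limit. Our result (ii) accounts for all such effects under a $BV$ bound. Relaxation and duality for one fixed $BV$ weight are known [1, 15], and we include a proof of the version we need.

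Several ideas behind (ii) have precedents. Giga, Okamoto, Sakakibara and Uesaka [14] use slicing to follow spikes of a weight in the Kobayashi–Warren–Carter energy. There the weight and the function enter one common energy, whereas here a lower-level minimality constraint must pass to the limit. The factor two in the price of a dip is familiar from thin obstacles [7]. Limit hypersurfaces have been defined through auxiliary functions and minimum problems in fracture mechanics [10, 13]. We define the limit weight through the normal traces of countably many predual solutions.

The paper proceeds as follows. Section 2 collects tools, and section 3 treats (P) and (D) for discontinuous weights. Sections 4, 5 and 6 contain the existence theorem, the relaxation and the counterexample, respectively.

## 2. Notations and preliminaries

Throughout, $\Omega\subset\mathbb R^\ell$, $\ell\ge1$, is a bounded connected open set with Lipschitz boundary, $\epsilon_0>0$ is fixed, and $(\cdot,\cdot)$ is the inner product of $L^2(\Omega)$. The space $H_0(\operatorname{div})$ consists of the $L^2$ fields with $L^2$ divergence and zero normal trace on $\partial\Omega$. For $1\le p<\infty$ and $0<s<1$ we use the norms

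$$|\alpha|^p_{W^{1,p}}=\int_\Omega\big(|\alpha|^p+|\nabla\alpha|_1^p\big)dx,\qquad|\alpha|^p_{W^{s,p}}=\int_\Omega|\alpha|^pdx+\int_\Omega\int_\Omega\frac{|\alpha(x)-\alpha(y)|^p}{|x-y|^{\ell+sp}}\,dx\,dy.$$

With $\rho_\epsilon$ a standard radial mollifier, we put $\tilde\alpha(x):=\limsup_{k}(\alpha*\rho_{2^{-k}})(x)$ for $x\in\Omega$.

The following facts on $BV$ functions are in [3, Chapters 2 and 3]. A Borel set is *rectifiable* if it is covered, up to an $\mathcal H^{\ell-1}$-null set, by countably many graphs $\{x_i=g(x')\}$ with $g\in C^1(\mathbb R^{\ell-1})$. On such a set, with unit normal $\nu$, we write $d\mathcal S:=|\nu|_1\,d\mathcal H^{\ell-1}$.

For $v\in BV(\Omega)$, let $v^\wedge\le v^\vee$ be the approximate lower and upper limits, $[v]:=v^\vee-v^\wedge$, and $J_v$ the jump set, which is rectifiable. We have $\tilde v=(v^\wedge+v^\vee)/2$ outside an $\mathcal H^{\ell-1}$-null set. On every rectifiable set, $|Dv|=[v]\,\mathcal S$.

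A *line* always means a line parallel to a coordinate axis. The measure $dL$ on lines is the sum over the $\ell$ directions of Lebesgue measure on the orthogonal hyperplanes, and $v_L$ is the restriction of $v$ to $\Omega\cap L$. For Borel $g\ge0$ and rectifiable $\Gamma$,

$$\int_\Omega g\,|Dv|=\int\Big(\int g_L|Dv_L|\Big)dL,\qquad\int_\Gamma g\,d\mathcal S=\int\sum_{x\in\Gamma\cap L}g(x)\,dL.\tag{2.1}$$

An $\mathcal H^{\ell-1}$-null set misses a.e. line. On a.e. line, the smaller and the larger one-sided limit of $v_L$ equal $v^\wedge$ and $v^\vee$ at every point [3, section 3.11].

For a bounded open set $I\subset\mathbb R$, let $\operatorname{pV}(g;I)$ be the pointwise variation of $g$, summed over the components of $I$. If $g$ is bounded and lower semicontinuous with finite pointwise variation, then $g\le g^\wedge$ and

$$\operatorname{pV}(g;I)=|Dg|(I)+2\sum_{t\in I}(g^\wedge-g)(t).\tag{2.2}$$

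Let $\mathbf q\in L^\infty(\Omega)^\ell$ with $\operatorname{div}\mathbf q\in L^1(\Omega)$, and let $v\in BV(\Omega)\cap L^\infty(\Omega)$. Anzellotti's pairing [4] is the finite measure defined by

$$\langle(\mathbf q,Dv),\phi\rangle=-\int_\Omega v\operatorname{div}(\phi\mathbf q)\,dx,\qquad\phi\in C_c^\infty(\Omega).$$

Its total mass is $-\int_\Omega v\operatorname{div}\mathbf q\,dx$ if the normal trace of $\mathbf q$ on $\partial\Omega$ vanishes. On each oriented rectifiable set, $\mathbf q$ has a bounded normal trace $\operatorname{Tr}\mathbf q$, which is the same from both sides. The traces on two such sets agree a.e. on their intersection, up to orientation [2]. By [9, Theorem 3.3], with $v^\pm$ the one-sided traces of $v$,

$$(\mathbf q,Dv)=(v^+-v^-)\operatorname{Tr}\mathbf q\;\mathcal H^{\ell-1}\quad\text{on }J_v.\tag{2.3}$$

Finally, $(\mathbf q,Dv)$ is the distributional limit of $(\mathbf q*\rho_{2^{-k}})\cdot Dv$. As $\mathbf q$ is bounded, Fatou's lemma gives

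$$|(\mathbf q,Dv)|\le\tilde\alpha\,|Dv|\qquad\text{whenever }|\mathbf q|_\infty\le\alpha\in L^1(\Omega).\tag{2.4}$$

## 3. Problems (P) and (D) for discontinuous weights

We call a Borel function $\omega:\Omega\to[\epsilon_0,\infty]$ a *pointwise weight* if it is lower semicontinuous on a.e. line. For $v\in L^2(\Omega)$, set $T_\omega(v):=\int_\Omega\omega|Dv|$ if $v\in BV(\Omega)$, and $T_\omega(v):=\infty$ otherwise.

**Lemma 3.1.** *Let $I\subset\mathbb R$ be bounded and open. Let $g_n,h:I\to[0,\infty]$ be lower semicontinuous, with $h(t)\le\liminf g_n(t_n)$ whenever $t_n\to t$ in $I$. If $v_n,v\in BV(I)$ and $v_n\to v$ in $L^1(I)$, then $\int_Ih|Dv|\le\liminf\int_Ig_n|Dv_n|$.*

*Proof.* Let $r>0$ and let $U\Subset\{h>r\}$ be open. By compactness, $g_n>r$ on $U$ for large $n$. Hence $|Dv|(U)\le\liminf|Dv_n|(\{g_n>r\})$. Exhaust $\{h>r\}$ by such sets, integrate in $r$, and apply Fatou's lemma. ∎

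By this lemma, (2.1) and Fatou's lemma, the convex one-homogeneous functional $T_\omega$ is lower semicontinuous on $L^2(\Omega)$. Thus (P) has a unique solution $u_\omega$. For $K=I$ and data $g$ we denote it by $\operatorname{prox}_\omega g$. With $C_\omega:=\{z\in L^2(\Omega):(z,\cdot)\le T_\omega\}$, the optimality condition reads

$$v=\operatorname{prox}_\omega g\iff g-v\in C_\omega\ \text{ and }\ (g-v,v)=T_\omega(v).\tag{3.1}$$

Truncating $v$ does not increase the measure $|Dv|$. Membership in $C_\omega$ may therefore be tested with bounded functions, and $v=\operatorname{prox}_\omega g$ satisfies

$$|v|_{L^\infty}\le|g|_{L^\infty},\qquad\epsilon_0|Dv|(\Omega)\le T_\omega(v)\le\tfrac12|g|_{L^2}^2.\tag{3.2}$$

We write $\omega_n\xrightarrow{\mathrm M}\omega$ if $\operatorname{prox}_{\omega_n}g\to\operatorname{prox}_\omega g$ in $L^2(\Omega)$ for all $g\in L^2(\Omega)$. This is equivalent to Mosco convergence of $T_{\omega_n}$ to $T_\omega$ [5]. Fix a sequence $\{f_k\}\subset L^\infty(\Omega)$ that is dense in $L^2(\Omega)$. Proximal maps are non-expansive, so it suffices to check $g=f_k$. In particular, the convergence is induced by a pseudometric.

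**Proposition 3.2.** *If $\omega_n\xrightarrow{\mathrm M}\omega$, then $u_{\omega_n}\to u_\omega$ in $L^2(\Omega)$.*

*Proof.* Let $c=\|B\|$ and $c_0=\|B^{-1}\|^{-1}$, so that $\|cI-B\|\le c-c_0$. Since $K^*f-Bu_\omega\in\partial T_\omega(u_\omega)=\partial T_\omega(cu_\omega)$, we have $cu_\omega=\operatorname{prox}_\omega g$ for $g:=(cI-B)u_\omega+K^*f$. The corresponding identity for $\omega_n$ and non-expansiveness give

$$c_0|u_{\omega_n}-u_\omega|_{L^2}\le|\operatorname{prox}_{\omega_n}g-\operatorname{prox}_\omega g|_{L^2}\to0.\qquad∎$$

The next lemma shows that Sobolev weights with $sp>1$ are continuous on a.e. line.

**Lemma 3.3.** *Let $0<s\le1$, $sp>1$ and $\alpha\in W^{s,p}(\Omega)$.*

(a) *The function $\tilde\alpha$ is continuous on a.e. line. If $\alpha_n\rightharpoonup\alpha$ in $W^{s,p}(\Omega)$, then along a subsequence $\tilde\alpha_n\to\tilde\alpha$ uniformly on a.e. line.*

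(b) *There is a non-negative $G\in W^{1,1}_{\rm loc}(\mathbb R^\ell)$ with $|\alpha|\le G$ a.e. in $\Omega$.*

*Proof.* Extend $\alpha$ to $\mathbb R^\ell$ by a bounded linear operator with supports in a fixed ball; see [12] for $s<1$. Put $\alpha^k=\alpha*\rho_{2^{-k}}$, $h_k=\alpha^{k+1}-\alpha^k$ and $\eta_k=2^{-k(s-1/p)}$. The translation estimate $|\alpha(\cdot+z)-\alpha|_{L^p}\le C|z|^s|\alpha|_{W^{s,p}}$ yields

$$|h_k|_{L^p}+2^{-k}|\nabla h_k|_{L^p}\le C2^{-ks}|\alpha|_{W^{s,p}}.$$

The fundamental theorem of calculus and Hölder's inequality then give

$$\int\sup_L|h_k|^p\,dL\le\big||h_k|^p\big|_{W^{1,1}(\mathbb R^\ell)}\le C\eta_k^p|\alpha|^p_{W^{s,p}}.\tag{3.3}$$

Since $\eta_k$ decays geometrically, $\alpha^k\to\tilde\alpha$ uniformly on a.e. line, and

$$\int\sup_L|\tilde\alpha-\alpha^k|^p\,dL\le C\eta_k^p|\alpha|_{W^{s,p}}^p.$$

If $\alpha_n\rightharpoonup\alpha$, this bound is uniform in $n$, and $\alpha_n^k\to\alpha^k$ uniformly for each fixed $k$. Hence $\int\sup_L|\tilde\alpha_n-\tilde\alpha|^pdL\to0$, which proves (a).

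For (b), use $|h_k|\le\eta_k+\eta_k^{1-p}|h_k|^p$ and take $G=|\alpha^0|_{L^\infty}+\sum_{k\ge0}(\eta_k+\eta_k^{1-p}|h_k|^p)$. The series converges in $W^{1,1}_{\rm loc}$ by (3.3). ∎

For $BV$ weights, (2.4) can be sharpened.

**Lemma 3.4.** *Let $0\le\alpha\in BV(\Omega)\cap L^\infty(\Omega)$ and $\mathbf p\in\mathbf K(\alpha)$. Then $|\operatorname{Tr}\mathbf p|\le\alpha^\wedge|\nu|_1$ a.e. on every rectifiable subset of $\Omega$, and $|(\mathbf p,Dv)|\le\alpha^\wedge|Dv|$ for all $v\in BV(\Omega)\cap L^\infty(\Omega)$.*

*Proof.* It suffices to prove the first claim on a graph $M=\{x_i=g(x')\}$. Let $\chi$ be the indicator of $\{x_i>g(x')\}$. Let $\chi_\epsilon^\pm$ be its two approximations that increase linearly in $x_i$ from $0$ to $1$ across the layers $0<\pm(x_i-g(x'))<\epsilon$. For $\phi\in C_c^\infty(\Omega)$,

$$|\langle(\mathbf p,D\chi),\phi\rangle|\le\lim_{\epsilon\to0}\int_\Omega|\phi|\,\alpha\,|\nabla\chi_\epsilon^\pm|_1dx=\int_M|\phi|\,\alpha^\pm\,d\mathcal S.$$

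Here $\alpha^\pm$ are the one-sided limits in the $i$th direction, whose minimum is $\alpha^\wedge$. Now (2.3) gives the first claim.

Outside $J_\alpha$, the second claim is (2.4). On $J_\alpha$, the measure $|Dv|$ is carried by $J_v$, where (2.3) and the first claim apply. ∎

**Proposition 3.5.** *Let $\epsilon_0\le\alpha\in L^2(\Omega)$, and suppose one of the following:*

(a) *$\alpha\in W^{s,p}(\Omega)$ with $0<s\le1$, $sp>1$, and $\omega=\tilde\alpha$;*

(b) *$\alpha\in BV(\Omega)\cap L^\infty(\Omega)$ and $\omega=\alpha^\wedge$.*

*Then $\omega$ is a pointwise weight, $C_\omega=\operatorname{div}\mathbf K(\alpha)$, and $u(\alpha)=u_\omega$.*

*Proof.* The first assertion follows from Lemma 3.3(a) and from slicing, respectively.

Let $z\in C_\omega$. Then $|(z,v)|\le\int_\Omega\alpha|\nabla v|_1dx$ for $v\in H^1(\Omega)$. The Hahn–Banach theorem in $L^2(\Omega)^\ell$ gives a field $\mathbf p$ with $|\mathbf p|_\infty\le\alpha$ and $(z,v)=\int_\Omega\mathbf p\cdot\nabla v\,dx$ for all such $v$. Thus $\mathbf p\in\mathbf K(\alpha)$ and $z=-\operatorname{div}\mathbf p$. Note that $\mathbf K(\alpha)=-\mathbf K(\alpha)$.

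Conversely, let $\mathbf p\in\mathbf K(\alpha)$ and $v\in BV(\Omega)\cap L^\infty(\Omega)$. We must show that $-(\operatorname{div}\mathbf p,v)\le T_\omega(v)$. In case (b) this follows from Lemma 3.4.

In case (a), $\mathbf p$ may be unbounded. Extend it by zero and take $G$ from Lemma 3.3. Choose a $C^1$ function $0\le\zeta\le1$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The bounded field $\mathbf q_N=\zeta(G/N)\mathbf p$ satisfies

$$\operatorname{div}\mathbf q_N=\zeta(G/N)\operatorname{div}\mathbf p+N^{-1}\zeta'(G/N)\,\mathbf p\cdot\nabla G\quad\text{in }\mathbb R^\ell.$$

To justify this formula, mollify both $G$ and $\mathbf p$. The inequality $|\mathbf p|_\infty\le G$ is preserved, so the coefficient of $\nabla G$ stays bounded by $2|\zeta'|_{L^\infty}$, and we may pass to the limit.

It follows that $\mathbf q_N$ has zero normal trace on $\partial\Omega$. The last term in the formula is bounded by $C|\nabla G|\chi_{\{G>N\}}$, so $\operatorname{div}\mathbf q_N\to\operatorname{div}\mathbf p$ in $L^1(\Omega)$. By (2.4), $-\int_\Omega v\operatorname{div}\mathbf q_N\,dx\le T_\omega(v)$, and we let $N\to\infty$.

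Finally, $K^*f-Bu_\omega\in\partial T_\omega(u_\omega)\subset C_\omega$ equals $-\operatorname{div}\mathbf p$ for some $\mathbf p\in\mathbf K(\alpha)$, and

$$-(u_\omega,\operatorname{div}\mathbf q)\le T_\omega(u_\omega)=-(u_\omega,\operatorname{div}\mathbf p)\qquad\text{for all }\mathbf q\in\mathbf K(\alpha).$$

This is the optimality condition of (D). ∎

## 4. The bilevel optimization problem for $sp>1$

Let $\Phi:L^2(\Omega)\to[0,\infty)$ be continuous. The variance corridor objective of [16] is the example

$$\Phi(u)=\frac12\int_\Omega\big((S(u)-\overline\sigma^2)^+\big)^2dx+\frac12\int_\Omega\big((\underline\sigma^2-S(u))^+\big)^2dx,\tag{4.1}$$

where $S(u)(x)=\int_\Omega w(x,y)(Ku-f)^2(y)\,dy$, the window $w\in L^\infty(\Omega\times\Omega)$ has integral one, and $0<\underline\sigma\le\overline\sigma$.

**Problem $(\mathbb P_{s,p})$.** Let $\lambda>0$, $0<s\le1$, $1\le p<\infty$, and $\underline\alpha,\overline\alpha\in L^2(\Omega)$ with $\underline\alpha\ge\epsilon_0$. Consider

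$$\text{minimize}\quad J_{s,p}(\alpha):=\Phi(u(\alpha))+\frac\lambda p|\alpha|^p_{W^{s,p}}\quad\text{over }\alpha\in\mathcal A_{\rm ad},$$

where $\mathcal A_{\rm ad}:=\{\alpha\in W^{s,p}(\Omega):\underline\alpha\le\alpha\le\overline\alpha\text{ a.e.}\}$ is assumed non-empty.

The stability argument in [16] passes through obstacle sets in $H_0^1(\Omega)$ and a theorem of Boccardo and Murat [6], which needs $p>2$. Arguing on lines avoids this restriction.

**Lemma 4.1.** *Let $sp>1$, $\alpha_n\in\mathcal A_{\rm ad}$ and $\alpha_n\rightharpoonup\alpha$ in $W^{s,p}(\Omega)$. Then $\alpha\in\mathcal A_{\rm ad}$ and $\tilde\alpha_n\xrightarrow{\mathrm M}\tilde\alpha$.*

*Proof.* The set $\mathcal A_{\rm ad}$ is closed and convex, so it contains $\alpha$. Fix $g\in L^\infty(\Omega)$ and put $v_n=\operatorname{prox}_{\tilde\alpha_n}g$. By Proposition 3.5, $v_n=g+\operatorname{div}\mathbf p_n$ with $\mathbf p_n\in\mathbf K(\alpha_n)$.

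By (3.2) and $|\mathbf p_n|_\infty\le\overline\alpha$, every subsequence has a further subsequence with $v_n\to v$ in $L^2(\Omega)$, $v\in BV(\Omega)$, and $\mathbf p_n\rightharpoonup\mathbf p$ in $H_0(\operatorname{div})$. The pointwise constraints pass to weak limits. Hence $\mathbf p\in\mathbf K(\alpha)$ and $g-v\in C_{\tilde\alpha}$.

We may also assume that, on a.e. line, $v_n\to v$ in $L^1$ and $\tilde\alpha_n\to\tilde\alpha$ uniformly. Lemma 3.1, (2.1) and Fatou's lemma give

$$T_{\tilde\alpha}(v)\le\liminf T_{\tilde\alpha_n}(v_n)=\lim\,(g-v_n,v_n)=(g-v,v).$$

By (3.1), $v=\operatorname{prox}_{\tilde\alpha}g$, so the whole sequence converges. ∎

**Theorem 4.2.** *If $sp>1$, then $(\mathbb P_{s,p})$ has a solution, in every dimension $\ell\ge1$. The same holds for any equivalent norm on $W^{s,p}(\Omega)$.*

*Proof.* Since $p>1$, a minimizing sequence has a subsequence converging weakly in $W^{s,p}(\Omega)$ to some $\alpha$. By Lemma 4.1 and Propositions 3.2 and 3.5, $\alpha\in\mathcal A_{\rm ad}$ and $u(\alpha_n)\to u(\alpha)$ in $L^2(\Omega)$. Continuity of $\Phi$ and weak lower semicontinuity of the norm show that $\alpha$ is optimal. ∎

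## 5. The relaxed bilevel problem for $s=p=1$

In this section $\underline\alpha$ and $\overline\alpha$ are Lipschitz, with $\epsilon_0\le\underline\alpha\le\overline\alpha\le b$ for a constant $b$. Let $\mathcal A_{\rm Lip}$ be the set of Lipschitz functions between these bounds.

A *relaxed weight* is a function $\omega=\alpha^\wedge-\theta$, where $\alpha\in BV(\Omega)$ and $\theta\ge0$ is a Borel function that vanishes outside a rectifiable set and satisfies $\int\theta\,d\mathcal S<\infty$. Relaxed weights are identified when they agree $\mathcal H^{\ell-1}$-a.e. Since $\omega=\alpha$ Lebesgue-a.e., $\omega$ determines $\alpha$ and $\theta$. For open $A\subset\Omega$, set

$$V(\omega;A):=|D\alpha|(A)+2\int_A\theta\,d\mathcal S,\qquad V(\omega):=V(\omega;\Omega).$$

Let $\mathcal W_{\rm ad}$ be the set of relaxed weights with $\underline\alpha\le\omega\le\overline\alpha$ $\mathcal H^{\ell-1}$-a.e. The values of $\theta$ are summable on a.e. line. Hence each $\omega\in\mathcal W_{\rm ad}$ is a pointwise weight, and by (2.1) and (2.2),

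$$V(\omega;A)=\int\operatorname{pV}(\omega_L;A\cap L)\,dL.\tag{5.1}$$

**Problem $(\mathbb P_{\rm rel})$.** With $u_\omega$ the solution of (P), consider

$$\text{minimize}\quad\bar J(\omega):=\Phi(u_\omega)+\lambda\Big(\int_\Omega\omega\,dx+V(\omega)\Big)\quad\text{over }\omega\in\mathcal W_{\rm ad}.$$

By Proposition 3.5(b), $\bar J(\alpha^\wedge)=\Phi(u(\alpha))+\lambda|\alpha|_{BV}$ for every $\alpha\in BV(\Omega)$ between the bounds, where $|\alpha|_{BV}=|\alpha|_{L^1}+|D\alpha|(\Omega)$. Thus $\bar J$ extends $J_{1,1}$.

The following estimate compares what a thin dip of the weight saves in weighted variation with what it costs in variation of the weight.

**Lemma 5.1.** *Let $\omega=\alpha^\wedge-\theta\in\mathcal W_{\rm ad}$ and $\alpha_n\in\mathcal A_{\rm Lip}$. Suppose that $\alpha_n\to\alpha$ in $L^1(\Omega)$ and that $\alpha_n\to\omega$ $\mathcal H^{\ell-1}$-a.e. on $\{\theta>0\}$. Let $v_n,v\in BV(\Omega)$ with $v_n\to v$ in $L^1(\Omega)$. Then, for open $A\subset\Omega$ and $c>0$,*

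$$\liminf_{n\to\infty}\Big(\int_A\alpha_n|Dv_n|+cV(\alpha_n;A)\Big)\ge\int_A\omega|Dv|+cV(\omega;A)-b\int_{A\cap J_v}([v]-2c)^+d\mathcal S.$$

*Proof.* Pass to a subsequence that realizes the lower limit and along which $\alpha_n\to\alpha$ and $v_n\to v$ in $L^1$ on a.e. line. Fix such a line $L$ on which the slicing properties hold and $\alpha_n\to\omega$ at every point where $\theta>0$. We omit the index $L$ and put

$$I=A\cap L,\qquad e_n=\int_I\alpha_n|Dv_n|+c\operatorname{pV}(\alpha_n;I).$$

To bound $\liminf e_n$ from below, we may assume it is finite. Choose a subsequence, depending on $L$, that realizes it. We may require that the measures $|\alpha_n'|\,dt$ converge weakly* to a finite measure $\sigma$, and that the functions $\alpha_n$ $\Gamma$-converge on $I$ to a function $h$. The latter means that $h(t)\le\liminf\alpha_n(t_n)$ for all $t_n\to t$, and that $\alpha_n(t_n)\to h(t)$ for some $t_n\to t$.

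The function $h$ is lower semicontinuous. Using recovery sequences for the points of a finite partition, we get $\operatorname{pV}(h;I)\le\liminf\operatorname{pV}(\alpha_n;I)$. The oscillation of $\alpha_n$ on $[t-r,t+r]$ is asymptotically at most $\sigma([t-r,t+r])$. Therefore $h=\alpha$ at every Lebesgue point of $\alpha$ that is not an atom of $\sigma$.

It follows that $h\le h^\wedge=\alpha^\wedge$. Pointwise convergence gives $h\le\omega$ where $\theta>0$. Thus $0\le\omega-h\le b$ on $I$, and $\omega-h$ vanishes outside a countable set. By Lemma 3.1 and (2.2),

$$\begin{aligned}\liminf e_n&\ge\int_Ih|Dv|+c\operatorname{pV}(h;I)\\&=\int_I\omega|Dv|+c\operatorname{pV}(\omega;I)+\sum_{t\in I}(\omega-h)(t)\,\big(2c-[v](t)\big)\\&\ge\int_I\omega|Dv|+c\operatorname{pV}(\omega;I)-b\sum_{t\in I}([v](t)-2c)^+.\end{aligned}$$

The last expression does not depend on the subsequence chosen for $L$. Integrate it using Fatou's lemma, (2.1) and (5.1). ∎

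We first show that every relaxed weight can be reached at the stated cost.

**Proposition 5.2.** *For each $\omega\in\mathcal W_{\rm ad}$ there are $\alpha_n\in\mathcal A_{\rm Lip}$ such that $\alpha_n\to\omega$ in $L^1(\Omega)$, $V(\alpha_n)\to V(\omega)$ and $\alpha_n\xrightarrow{\mathrm M}\omega$.*

*Proof.* Write $\omega=\alpha^\wedge-\theta$ and $v_k=\operatorname{prox}_\omega f_k$. Choose $c_k>0$ such that

$$\tau:=dx+\theta\mathcal S+\sum_kc_k|Dv_k|$$

is a finite measure on $\Omega$. It vanishes on $\mathcal H^{\ell-1}$-null sets. In the first three steps we construct $\alpha_n\in\mathcal A_{\rm Lip}$ with

$$\alpha_n\to\omega\ \text{ in }L^1(\tau),\qquad\limsup V(\alpha_n)\le V(\omega).\tag{5.2}$$

*Step 1: Approximation of $\alpha^\wedge$.* Extend $\alpha$ to a function in $BV(\mathbb R^\ell)$ with values in $[0,b]$ and $|D\alpha|(\partial\Omega)=0$ [3, Proposition 3.21]. Put $\chi_t=\chi_{\{\alpha>t\}}$ and $z_{t,\epsilon}=\chi_t*\rho_\epsilon$, and define the Lipschitz function

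$$a_\epsilon:=\int_0^b(2z_{t,\epsilon}-1)^+\,dt.$$

Let $x$ be an approximate continuity point or a jump point of $\alpha$. As $\epsilon\to0$, $z_{t,\epsilon}(x)$ tends to $1$ for $t<\alpha^\wedge(x)$, to $1/2$ for $\alpha^\wedge(x)<t<\alpha^\vee(x)$, and to $0$ for $t>\alpha^\vee(x)$. Hence $a_\epsilon\to\alpha^\wedge$ boundedly $\mathcal H^{\ell-1}$-a.e., and thus in $L^1(\tau)$.

For a.e. $t$ we have $|D\chi_t|(\partial\Omega)=0$, so $\int_\Omega|\nabla z_{t,\epsilon}|_1dx\to|D\chi_t|(\Omega)$. Moreover,

$$|\nabla(2z_{t,\epsilon}-1)^+|_1+|\nabla\min(2z_{t,\epsilon},1)|_1=2|\nabla z_{t,\epsilon}|_1\quad\text{a.e.}$$

Since $\min(2z_{t,\epsilon},1)\to\chi_t$ in $L^1(\Omega)$, lower semicontinuity of the variation gives

$$\limsup_{\epsilon\to0}\int_\Omega|\nabla(2z_{t,\epsilon}-1)^+|_1dx\le|D\chi_t|(\Omega).$$

These integrals are bounded by $2|D\chi_t|(\mathbb R^\ell)$, which is integrable in $t$. The coarea formula now yields $\limsup V(a_\epsilon)\le|D\alpha|(\Omega)$.

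*Step 2: Approximation of $\theta$.* Up to a null set, $\theta=\sum_j\theta_j$, where the $\theta_j\ge0$ are carried by disjoint subsets of $C^1$ graphs $M_j=\{x_{i(j)}=g_j(x')\}$. Let $\delta>0$. Truncate the sum and approximate each $\theta_j$ in $L^1(M_j\cap\Omega,\tau+\mathcal S)$. This gives finitely many $\phi_j\in C_c^1(\Omega)$ with

$$\Big|\theta-\sum_j\phi_j\chi_{M_j}\Big|_{L^1(\tau)}\le\delta,\qquad\sum_j\int_{M_j}|\phi_j|\,d\mathcal S\le\int\theta\,d\mathcal S+\delta.$$

The Lipschitz functions $\psi_{j,\epsilon}=\phi_j\,(1-|x_{i(j)}-g_j(x')|/\epsilon)^+$ converge boundedly to $\phi_j\chi_{M_j}$ at every point. By Fubini's theorem,

$$\int_\Omega|\nabla\psi_{j,\epsilon}|_1dx\to2\int_{M_j}|\phi_j|\,d\mathcal S.$$

Hence a diagonal sequence $\gamma_n$ of the functions $a_\epsilon-\sum_j\psi_{j,\epsilon}$ satisfies (5.2).

*Step 3: The bounds.* We have

$$V(\max(\gamma_n,\underline\alpha))+V(\min(\gamma_n,\underline\alpha))=V(\gamma_n)+V(\underline\alpha),$$

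and $\min(\gamma_n,\underline\alpha)\to\underline\alpha$ in $L^1(\Omega)$. By lower semicontinuity, and because $\omega\ge\underline\alpha$, the sequence $\max(\gamma_n,\underline\alpha)$ still satisfies (5.2). The same argument at the upper bound gives (5.2) for $\alpha_n=\min(\overline\alpha,\max(\gamma_n,\underline\alpha))$.

*Step 4: Convergence of the lower-level problems.* Pass to a subsequence converging $\tau$-a.e., so that Lemma 5.1 applies. With $v_n=v=0$ and (5.2), it gives $V(\alpha_n)\to V(\omega)$.

Fix $k$. By (3.2), the sequence $v_{k,n}=\operatorname{prox}_{\alpha_n}f_k$ is relatively compact in $L^2(\Omega)$. Let $v$ be the limit of a subsequence. Apply Lemma 5.1 with $A=\Omega$ and $c>|f_k|_{L^\infty}$. The last term vanishes, so $T_\omega(v)\le\liminf T_{\alpha_n}(v_{k,n})$.

On the other hand, $T_{\alpha_n}(v_k)\to T_\omega(v_k)$ by (5.2). Using $v_k$ as a competitor for $v_{k,n}$, we obtain

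$$\tfrac12|v-f_k|_{L^2}^2+T_\omega(v)\le\tfrac12|v_k-f_k|_{L^2}^2+T_\omega(v_k).$$

Thus $v=v_k$, and $\alpha_n\xrightarrow{\mathrm M}\omega$. ∎

Conversely, no other limits occur and no cheaper approximation exists.

**Proposition 5.3.** *Let $\omega_n\in\mathcal W_{\rm ad}$ with $\sup_nV(\omega_n)<\infty$. Then there are a subsequence and $\omega\in\mathcal W_{\rm ad}$ such that $\omega_n\to\omega$ in $L^1(\Omega)$, $\omega_n\xrightarrow{\mathrm M}\omega$ and $V(\omega)\le\liminf V(\omega_n)$.*

*Proof.* The convergence $\xrightarrow{\mathrm M}$ comes from a pseudometric. By Proposition 5.2, we may therefore assume that $\omega_n=\alpha_n\in\mathcal A_{\rm Lip}$.

*Step 1: Limits of primal and predual solutions.* Write $v_{k,n}=\operatorname{prox}_{\alpha_n}f_k=f_k+\operatorname{div}\mathbf p_{k,n}$ with $\mathbf p_{k,n}\in\mathbf K(\alpha_n)$. Along a diagonal subsequence, $\alpha_n\to\alpha$ in $L^1(\Omega)$, the measures $|\nabla\alpha_n|_1dx$ converge weakly* in $\Omega$ to some $\mu\ge|D\alpha|$, and for all $k$,

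$$v_{k,n}\to v_k\ \text{ in }L^2(\Omega),\qquad\mathbf p_{k,n}\rightharpoonup\mathbf p_k\ \text{ in }H_0(\operatorname{div}).$$

Here $\mathbf p_k\in\mathbf K(\alpha)$ and $v_k=f_k+\operatorname{div}\mathbf p_k\in BV(\Omega)\cap L^\infty(\Omega)$.

By (2.4), $|(\mathbf p_{j,n},Dv_{k,n})|\le\alpha_n|Dv_{k,n}|$. For $j=k$, the pairing and the right-hand side have the same total mass by (3.1). Hence $(\mathbf p_{k,n},Dv_{k,n})=\alpha_n|Dv_{k,n}|$. All these pairings converge in distributions, and their total variations are bounded in $n$. Consequently,

$$\alpha_n|Dv_{k,n}|\overset{*}{\rightharpoonup}m_k:=(\mathbf p_k,Dv_k),\qquad|(\mathbf p_j,Dv_k)|\le m_k\quad\text{for all }j,k.\tag{5.3}$$

Continuity of $\underline\alpha$ and Lemma 3.4 give

$$\underline\alpha\,|Dv_k|\le m_k\le\alpha^\wedge|Dv_k|.\tag{5.4}$$

*Step 2: The limit weight.* The set $\Gamma=\bigcup_kJ_{v_k}$ is rectifiable. Define

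$$\omega:=\sup_j\frac{|\operatorname{Tr}\mathbf p_j|}{|\nu|_1}\ \text{ on }\Gamma,\qquad\omega:=\alpha^\wedge\ \text{ on }\Omega\setminus\Gamma.$$

By Lemma 3.4, $\theta:=\alpha^\wedge-\omega\ge0$. By (2.3) and (5.3), the supremum is attained at $j=k$ a.e. on $J_{v_k}$, and

$$m_k=\omega|Dv_k|\quad\text{on }J_{v_k}.\tag{5.5}$$

Together with (5.4), this shows that $\underline\alpha\le\omega\le\overline\alpha$ $\mathcal H^{\ell-1}$-a.e.

*Step 3: The cost.* Let $0\le\phi\in C_c(\Omega)$. Apply Lemma 5.1, with the relaxed weight $\alpha^\wedge$, to the sets $A=\{\phi>t\}$, and integrate in $t$. Fatou's lemma yields, for every $c>0$, the inequality of measures

$$m_k+c\mu\ge\alpha^\wedge|Dv_k|+c|D\alpha|-b\,([v_k]-2c)^+\,\mathcal S\llcorner J_{v_k}.\tag{5.6}$$

Let $\mu_\Gamma$ be the density of the absolutely continuous part of $\mu$ with respect to the $\sigma$-finite measure $\mathcal S\llcorner\Gamma$. By (5.5) and (5.6), at a.e. point of $J_{v_k}$ and for all rational $c>0$,

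$$c\,\mu_\Gamma\ge\theta\,[v_k]+c\,[\alpha]-b\,([v_k]-2c)^+.$$

At each such point let $c\to[v_k]/2>0$. We obtain $\mu_\Gamma\ge[\alpha]+2\theta$ a.e. on $\Gamma$. Therefore

$$\liminf V(\alpha_n)\ge\mu(\Omega)\ge|D\alpha|(\Omega\setminus\Gamma)+\int_\Gamma([\alpha]+2\theta)\,d\mathcal S=V(\omega).$$

In particular, $\int\theta\,d\mathcal S<\infty$ and $\omega\in\mathcal W_{\rm ad}$.

*Step 4: Identification of the limit problem.* Restrict (5.6) to $\Omega\setminus J_{v_k}$ and let $c\to0$. With (5.4), this gives $m_k=\alpha^\wedge|Dv_k|$ there. Since $|Dv_k|(\Gamma\setminus J_{v_k})=0$, identity (5.5) holds on all of $\Omega$. Taking total masses, we find

$$T_\omega(v_k)=-(v_k,\operatorname{div}\mathbf p_k)=(f_k-v_k,v_k).$$

For any $v\in BV(\Omega)\cap L^\infty(\Omega)$ we have $(\mathbf p_k,Dv)\le\omega|Dv|$. Outside $\Gamma$ this is Lemma 3.4, and on $\Gamma$ it follows from (2.3) and the definition of $\omega$. Hence $f_k-v_k\in C_\omega$. By (3.1), $v_k=\operatorname{prox}_\omega f_k$ for all $k$. ∎

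We can now state the main result of this section.

**Theorem 5.4.** *Let $\ell\ge1$, and let the bounds $\epsilon_0\le\underline\alpha\le\overline\alpha$ be Lipschitz.*

(a) *Problem $(\mathbb P_{\rm rel})$ has a solution, and*

$$\min_{\mathcal W_{\rm ad}}\bar J=\inf_{\mathcal A_{\rm ad}}J_{1,1}=\inf_{\mathcal A_{\rm Lip}}J_{1,1}.$$

(b) *Every minimizing sequence $\{\alpha_n\}$ of $(\mathbb P_{1,1})$ has a subsequence such that, for some solution $\omega$ of $(\mathbb P_{\rm rel})$,*

$$\alpha_n\to\omega\ \text{ in }L^1(\Omega),\qquad\alpha_n^\wedge\xrightarrow{\mathrm M}\omega,\qquad u(\alpha_n)\to u_\omega\ \text{ in }L^2(\Omega).$$

*Every solution of $(\mathbb P_{\rm rel})$ arises in this way.*

(c) *If $p_n\downarrow1$ and $\alpha_n$ solves $(\mathbb P_{1,p_n})$, then $\{\alpha_n\}$ is a minimizing sequence of $(\mathbb P_{1,1})$.*

*Proof.* By Propositions 5.2 and 3.2, each value $\bar J(\omega)$ is a limit of values of $J_{1,1}$ on $\mathcal A_{\rm Lip}$. Since $\bar J$ extends $J_{1,1}$, the three infima agree. The same approximation proves the last sentence of (b).

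Along a minimizing sequence, $V(\alpha_n^\wedge)$ is bounded. Propositions 5.3 and 3.2 provide a subsequence and $\omega\in\mathcal W_{\rm ad}$ with the convergences in (b) and $\bar J(\omega)\le\lim J_{1,1}(\alpha_n)$. This proves (a) and (b).

For (c), the inequality $t\le t^p/p+1-1/p$ for $t\ge0$ gives, for every $\alpha\in\mathcal A_{\rm Lip}$,

$$J_{1,1}(\alpha_n)-2\lambda|\Omega|(1-1/p_n)\le J_{1,p_n}(\alpha_n)\le J_{1,p_n}(\alpha)\to J_{1,1}(\alpha).$$

The claim follows from (a). ∎

## 6. Non-existence for $sp\le1$

One family of data serves for all remaining exponents. Let $\ell\ge2$, $0<\kappa\le1/4$, $Q=(0,\kappa)^{\ell-1}$ and $\Omega=Q\times(-1,1)$, with points $x=(x',x_\ell)$. Set

$$K=I,\qquad f=3\operatorname{sign}x_\ell,\qquad\overline\alpha=3,\qquad\underline\alpha(x)=\min\big(2,\max(1,3-3x_1/\kappa)\big).$$

Thus $\underline\alpha=2$ for $x_1\le\kappa/3$, $\underline\alpha=1$ for $x_1\ge2\kappa/3$, and $\underline\alpha$ has mean $3/2$.

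In (4.1), take $w=|\Omega|^{-2}$, $\underline\sigma^2=1/|\Omega|$ and $\overline\sigma^2=9/(4|\Omega|)$. Then $\Phi(u)=\varphi(|\Omega|^{-1/2}|u-f|_{L^2})$, where

$$\varphi(r)=\frac1{2|\Omega|}\Big(r^2-\frac94\Big)^2\qquad\text{for }r\ge\frac32.$$

For a function $m$ on $Q$, let $\bar m$ be its mean. For measurable $\alpha$ between the bounds, put

$$m_\alpha(x'):=\min\Big(2,\operatorname*{ess\,inf}_{|t|<1/2}\alpha(x',t)\Big),$$

so that $\bar m_\alpha\in[3/2,2]$.

**Lemma 6.1.** *For every measurable $m:Q\to[1,2]$ there is a field $\mathbf q_m=(q_1,\dots,q_\ell)\in H_0(\operatorname{div})$ with*

$$q_\ell=m(x')(1-|x_\ell|),\qquad|q_j|\le1\ \ (j<\ell),\qquad\operatorname{div}\mathbf q_m=-\bar m\operatorname{sign}x_\ell.$$

*Each $q_i$ is Lipschitz in $x_i$ and vanishes on the two faces orthogonal to that direction. Moreover, $\Phi(u(\alpha))\ge\varphi(\bar m_\alpha)$ for every measurable $\alpha$ between the bounds.*

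*Proof.* Let $m_0=m$, and let $m_j$ be the mean of $m$ over $x_1,\dots,x_j$. For $j<\ell$ put

$$q_j=\operatorname{sign}(x_\ell)\int_0^{x_j}(m_{j-1}-m_j),$$

where the integration is in the $j$th variable. Then $|q_j|\le\kappa$ and $\sum_{j<\ell}\partial_jq_j=(m-\bar m)\operatorname{sign}x_\ell$. The stated properties of $\mathbf q_m$ follow.

For $m=m_\alpha$ we have $q_\ell\le\alpha$ if $|x_\ell|<1/2$, and $q_\ell\le1$ otherwise. Thus $\mathbf q_m\in\mathbf K(\alpha)$, and (D) gives

$$|u(\alpha)|_{L^2}\le|f+\operatorname{div}\mathbf q_m|_{L^2}=(3-\bar m)|\Omega|^{1/2}.$$

By the triangle inequality, $|u(\alpha)-f|_{L^2}\ge\bar m|\Omega|^{1/2}$. ∎

**Theorem 6.2.** *Let $\ell\ge2$, $\lambda>0$, $0<s\le1$ and $p\ge1$, with $sp\le1$. For the above data and all sufficiently small $\kappa$, Problem $(\mathbb P_{s,p})$ has no solution. For $s=p=1$, the functional $\Phi(u(\alpha))+\lambda|\alpha|_{BV}$ has no minimizer among the $BV$ functions between the bounds either.*

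*Proof.* Either $s<1$, which is treated in the first two steps, or $s=p=1$.

*Step 1: For $s<1$, a dip on a hyperplane is free.* Let $\psi\in C_c^\infty(\mathbb R)$ satisfy $0\le\psi\le1$ and $\psi=1$ near $0$. The double integral in the $W^{s,p}(\mathbb R)$ norm of $\psi(n\,\cdot)$ scales like $n^{sp-1}$. If $sp<1$, these functions tend to zero in norm. If $sp=1$, then $p>1$ and they tend to zero weakly, so suitable convex combinations tend to zero in norm.

In both cases we obtain functions $0\le\psi_n\le1$, each equal to $1$ near $0$, that tend to zero in $W^{s,p}(\mathbb R)$. Integrating the kernel over the other variables shows that $\psi_n(x_\ell)\to0$ in $W^{s,p}(\Omega)$.

Given $\alpha\in\mathcal A_{\rm ad}$, put $\alpha_n=\underline\alpha+(\alpha-\underline\alpha-3\psi_n)^+\in\mathcal A_{\rm ad}$. The positive part is continuous on $W^{s,p}(\Omega)$, by dominated convergence for the difference quotients. Hence $\alpha_n\to\alpha$ in $W^{s,p}(\Omega)$.

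Near $\{x_\ell=0\}$ we have $\alpha_n=\underline\alpha$. Approximating $\operatorname{sign}x_\ell$ by linear transitions across thin slabs, we find for all $\mathbf q\in\mathbf K(\alpha_n)$ that

$$-(\operatorname{sign}x_\ell,\operatorname{div}\mathbf q)\le2\int_Q\underline\alpha\,dx'=\tfrac32|\Omega|.$$

Equality holds for $\mathbf q_{\underline\alpha}\in\mathbf K(\alpha_n)$, and $f+\operatorname{div}\mathbf q_{\underline\alpha}=\frac32\operatorname{sign}x_\ell$. This field therefore satisfies the optimality condition of (D), and $\Phi(u(\alpha_n))=\varphi(3/2)=0$. Consequently,

$$\inf_{\mathcal A_{\rm ad}}J_{s,p}=\frac\lambda p\inf_{\mathcal A_{\rm ad}}|\alpha|_{W^{s,p}}^p.$$

*Step 2: For $s<1$, the infimum is not attained.* By Step 1, a solution $\alpha$ would minimize the norm on $\mathcal A_{\rm ad}$ and satisfy $\Phi(u(\alpha))=0$. Let $h=(3/2-\alpha)^+$ and $\Omega'=\Omega\cap\{x_1<\kappa/3\}$, and replace $\alpha$ by $\alpha+h\in\mathcal A_{\rm ad}$.

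This raises $\int_\Omega\alpha^pdx$ by at most $p(3/2)^{p-1}\int_\Omega h\,dx$. No difference $|\alpha(x)-\alpha(y)|$ increases. Since $\alpha\ge2$ on $\Omega'$, the double integral drops by at least

$$p\,2^{1-p}\int_\Omega h(x)\int_{\Omega'}\frac{dy}{|x-y|^{\ell+sp}}\,dx\ge\frac{p\,2^{1-p}}{3\,\ell^{(\ell+sp)/2}}\,\kappa^{-sp}\int_\Omega h\,dx.$$

Here we used that $\Omega'$ contains a set of measure at least $\kappa^\ell/3$ within distance $\sqrt\ell\,\kappa$ of any $x\in\Omega$.

For small $\kappa$, minimality forces $h=0$. Then $m_\alpha\ge\max(\underline\alpha,3/2)$, so $\bar m_\alpha>3/2$. Lemma 6.1 gives $\Phi(u(\alpha))>0$, a contradiction.

*Step 3: A strict lower bound for $s=p=1$.* Let $\alpha\in BV(\Omega)$ lie between the bounds. Put $h=(2-\alpha)^+$ and $d=\int_\Omega h\,dx$. Since $h=0$ on $\Omega'$, we have $|D_1h|(\Omega)\ge d/\kappa\ge4d$.

For a.e. $x'$, and a.e. $t_1\in(-1,-1/2)$ and $t_2\in(1/2,1)$, the variation of $h(x',\cdot)$ is at least

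$$2(2-m_\alpha(x'))-h(x',t_1)-h(x',t_2).$$

Averaging in $t_1,t_2$ and integrating in $x'$ gives $|D_\ell h|(\Omega)\ge|\Omega|(2-\bar m_\alpha)-2d$. Also $\int_\Omega\alpha\,dx\ge2|\Omega|-d$ and $|D\alpha|\ge|Dh|$. Adding these estimates and using Lemma 6.1, we obtain

$$\Phi(u(\alpha))+\lambda|\alpha|_{BV}\ge\Psi(\bar m_\alpha)+\lambda d,\qquad\Psi(r):=\varphi(r)+\lambda|\Omega|(4-r).\tag{6.1}$$

Take $\kappa$ so small that $\lambda|\Omega|^2<49/16$. Then $\Psi(3/2)<\Psi(2)$. Let $r^*$ minimize $\Psi$ on $[3/2,2]$. If $d>0$, the right-hand side of (6.1) exceeds $\Psi(r^*)$. If $d=0$, then $\bar m_\alpha=2$, and it again exceeds $\Psi(r^*)$.

*Step 4: A relaxed weight attains $\Psi(r^*)$.* Let $m$ be the convex combination of $\underline\alpha$ and $2$ with mean $r^*$. Define $\omega\in\mathcal W_{\rm ad}$ by $\omega=m$ on $\{x_\ell=0\}$ and $\omega=2$ elsewhere. Then

$$\int_\Omega\omega\,dx+V(\omega)=|\Omega|(4-r^*).$$

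On a.e. line in the $i$th direction, the $i$th component of $\mathbf q_m$ is bounded in modulus by $\omega$ at every point. Integration by parts on lines gives $-\operatorname{div}\mathbf q_m\in C_\omega$. For $u=f+\operatorname{div}\mathbf q_m=(3-r^*)\operatorname{sign}x_\ell$ we have

$$(f-u,u)=r^*(3-r^*)|\Omega|=T_\omega(u).$$

Hence $u=u_\omega$ by (3.1), and $\bar J(\omega)=\Psi(r^*)$.

By Theorem 5.4(a), the infimum over Lipschitz weights is at most $\Psi(r^*)$. By Step 3, every $BV$ weight has a strictly larger value. ∎

## 7. Conclusion

For the anisotropic model in dimension at least two, a $W^{s,p}$ penalty with $0<s\le1$ guarantees an optimal regularization function for all admissible data exactly when $sp>1$. This threshold does not depend on the dimension, because the lower-level problem needs control of the weight only along almost every line. At the endpoint $s=p=1$, with Lipschitz bounds, compactness is restored by allowing $BV$ weights with dips on rectifiable sets. Theorem 6.2 shows that these dips can be necessary.

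Some questions are not settled here. The slicing arguments use the $\ell^1$ form of the total variation, and the counterexample uses a non-constant lower bound. We have not identified the relaxed problem for $s<1$ and $sp\le1$, nor derived stationarity conditions for $(\mathbb P_{\rm rel})$.
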